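\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{The optimal welfare loss per unit of swap regret in always-feasible multicast mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider rate allocation on a multicast/multirate network whose agents are strategic and have concave valuations and quasi-linear utilities. Agents who are learning to play a mechanism are not at equilibrium. The mechanism must therefore respect link capacities at every message profile, and it should lose little welfare when regret is small. We ask for the smallest factor $\kappa\ge1$ such that the welfare loss can be kept below $\kappa$ times the agents' total swap regret, plus an arbitrarily small constant, for all valuations of slope at most one and all distributions of play. The minimum is over all always-feasible mechanisms that are finite, or compact and continuous.

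We characterize $\kappa$ for every network by a decoupling inequality, and compute it exactly for several families. In each of them it is the largest number of agents whose rates have to change together. On a single shared link it is the total size of the two largest groups. If all links are shared and the members of each group load them in the same proportions, its maximum over link capacities is the largest number of agents in a circuit of the routing matrix. There are two-level trees with $N$ agents on which $\kappa=2$ under unicast, while multicast with groups of size two gives $\kappa=N$, the largest value possible.

The optimal factor is attained by a finite deterministic mechanism. At every correlated equilibrium this mechanism is efficient, individually rational and budget balanced, in expectation and up to an arbitrarily small error. Its message space and realized taxes are large.
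\end{abstract}

\section{Introduction}

\subsection{Motivation}

In a multicast/multirate network, receivers of the same content form a group, and a link carries one stream per group at the highest rate that the group needs there. Groups compete for capacity and the members of a group share it. Sinha and Anastasopoulos \cite{SA} gave a mechanism for this setting that fully implements the welfare maximizing rates in Nash equilibrium (NE). They required the allocation to be feasible off equilibrium as well, because agents reach an equilibrium only by learning and a link cannot be overloaded in the meantime. They named learning guarantees for such mechanisms as the main problem left open.

After finitely many rounds, a learning guarantee usually says that play is close to equilibrium in terms of payoffs: no agent regrets her choices by much. The network operator needs play to be close to optimal in terms of welfare. Full implementation links these two statements only when regret is exactly zero. We are thus led to ask for an inequality
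\begin{equation}\label{eq:goal}
\text{welfare loss}\ \le\ \kappa\cdot(\text{total regret})+\varepsilon ,
\end{equation}
valid for all play, with $\varepsilon$ as small as desired and $\kappa$ as small as possible.

One might expect that heavy fines for inconsistent messages would make $\kappa$ small. Feasibility prevents this. Suppose that $n$ agents can have their rates changed efficiently only by changing all of them together. If one agent can bring about the change, her mistakes cost society about $n$ times what they cost her. If she cannot, she gains nothing by objecting to a mistake that all $n$ are making. We show that no mechanism escapes this dilemma, and that on large families of networks it is the only obstacle.

\subsection{Contributions}

Regret in \eqref{eq:goal} means swap regret. For independent mixed strategies this is the usual gain from a best response. Valuations are concave with slope at most one. Mechanisms are always feasible, and are finite or compact and continuous. We call the best constant $\kappa\ge1$ the \emph{loss factor} of the network.

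The first contribution is a characterization of the loss factor of every network (Theorem~\ref{th:char}). Take any joint distribution of valuations, make the agents independent, and multiply each agent's deviation from her mean valuation by $\beta$. The loss factor is the least $\beta\ge1$ for which this operation never lowers the expected optimal welfare.

The second and main contribution is the exact value of this number (Theorem~\ref{th:value}). Let $G_1\ge G_2\ge\cdots$ be the group sizes. On a single link with at least two groups,
\[
\kappa=G_1+G_2 .
\]
On any network with $L$ links, $\kappa$ is at most the total size of the $L+1$ largest groups, and this bound is attained. For networks with shared links in which the members of each group load the links in the same proportions, we find the maximum of $\kappa$ over capacities for every routing matrix. This class includes unicast. We also exhibit trees with $N$ agents on which $\kappa=2$ under unicast and $\kappa=N$ under multicast with groups of size two. The upper bounds come from a sharp decoupling inequality for separable concave maximization (Lemma~\ref{lem:dec}).

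The final contribution is a finite deterministic mechanism that attains the loss factor on every network (Theorem~\ref{th:mech}). Under no-swap-regret learning it never overloads a link, and its long-run average welfare is within $\varepsilon$ of the optimum. One more signal per agent gives individual rationality and budget balance at every correlated equilibrium, in expectation and up to $\varepsilon$ (Theorem~\ref{th:bb}). The mechanism uses large messages and large taxes, and its equilibria may be mixed.

\subsection{Relevant literature}

Full Nash implementation with small messages is obtained for multicast in \cite{SA}, for linear constraints in \cite{SAgen}, and with local message exchange in \cite{HA}. Scalar-bid mechanisms that have an efficient equilibrium appear in \cite{YH,JT}. Mechanisms with convergent learning dynamics for Walrasian and Lindahl allocations are constructed in \cite{Chen,HM,SAlearn}. Abreu and Matsushima \cite{AM} obtain approximate implementation by finite mechanisms with lotteries. To our knowledge, the best constant in \eqref{eq:goal} has not been determined before, even for one unicast link.

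The closest line of work is the smoothness framework \cite{Rough,ST}. It turns small regret into a fixed fraction of the optimal welfare, and \cite{DK} gives limits on that fraction for pay-as-bid mechanisms. Here we insist on the whole optimum and minimize the weight on regret. Our necessity proof adapts the resampling of types in the Bayesian extension theorem of \cite{ST}. Comparing a joint law with the product of its marginals is the idea behind the correlation gap \cite{ADSY}, which is used in mechanism design in \cite{Yan,HKK}. That comparison measures the fraction of value lost under independence. Ours measures the amplification needed to lose nothing. The role of limited individual influence goes back to \cite{MP}.

The mechanism borrows three ideas: side payments that respond to correlation \cite{CM}, small deviations in the analysis of correlated equilibria \cite{RS}, and taxes designed around a prescribed family of deviations \cite{BD}. The exchange property of Section~\ref{sec:value} is modeled on the exchange axiom of discrete convex analysis \cite{Murota}, and we verify it with Rockafellar's elementary vectors \cite{Rock}.

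Section~\ref{sec:cp} sets up the problem and states the characterization. Section~\ref{sec:value} computes the loss factor. Section~\ref{sec:mech} gives the mechanism and Section~\ref{sec:bb} adds budget balance. Section~\ref{sec:disc} discusses the results. The lemmas are proved in the appendices.

\section{Centralized Problem}\label{sec:cp}

The agents $\mN=\{1,\dots,N\}$, $N\ge2$, are partitioned into groups $\mG_1,\dots,\mG_K$ of sizes $G_1\ge\dots\ge G_K$. There are $L$ links with capacities $c^l>0$. A unit of rate for agent $i$ takes $\alpha_i^l\ge0$ units of capacity on link $l$, and every agent has $\alpha_i^l>0$ for some $l$. The load of group $k$ on link $l$ and the feasible region are
\[
m_k^l(x)=\max_{i\in\mG_k}\alpha_i^lx_i,\qquad
X=\Big\{x\in\mathbb{R}_+^N:\ \sum_k m_k^l(x)\le c^l\ \ \forall\,l\Big\}.
\]
Thus $X$ is a convex polytope. We write $\bar x$ for the largest coordinate of any of its points. Unicast is the case where all groups are singletons. For valuations $v=(v_i)_{i\in\mN}$, the centralized problem is
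\begin{equation}\tag{CP}
\OPT(v)=\max_{x\in X}\sum_i v_i(x_i).
\end{equation}

A mechanism consists of message spaces $\mS_i$, an allocation function $x(s)$ and taxes $t_i(s)$. It may depend on the network but not on $v$. The utility of agent $i$ is $u_i(s)=v_i(x_i(s))-t_i(s)$. The allocation may be a lottery, in which case all payoffs are expectations.

\subsection{Assumptions}

\begin{enumerate}
\item[(A1)] Each $v_i$ belongs to the set $\mV$ of concave, nondecreasing, $1$-Lipschitz functions on $[0,\bar x]$ that vanish at $0$.
\item[(A2)] At every message profile, every realized allocation lies in $X$.
\item[(A3)] The message spaces are compact metric spaces. The taxes and the allocation are continuous (weakly continuous, for lotteries).
\end{enumerate}

Any known bound on marginal valuations reduces to (A1) by a change of the unit of money. Assumption (A2) is off-equilibrium feasibility. Every finite mechanism satisfies (A3), and so does any restriction of the mechanism of \cite{SA} to finitely many messages. Some condition of this kind is needed, since a mechanism that offers unbounded rewards makes regret infinite and \eqref{eq:goal} empty.

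\subsection{Regret and the loss factor}

For a distribution $\sigma$ on message profiles, let
\begin{align*}
\Loss(v,\sigma)&=\OPT(v)-\E_\sigma\sum_i v_i(x_i(s)),\\
\Reg(v,\sigma)&=\sum_i\ \sup_{\phi:\mS_i\to\mS_i}\E_\sigma\big[u_i(\phi(s_i),s_{-i})-u_i(s)\big],
\end{align*}
with $\phi$ measurable. The $i$th summand is the swap regret of agent $i$. It is nonnegative, and allowing randomized $\phi$ does not change it. The correlated equilibria are the distributions with $\Reg=0$, and they include all pure and mixed NE. In repeated play, $\sigma$ is the empirical distribution of the rounds so far. We will use the following immediate fact:
\begin{equation}\label{eq:stab}
\text{changing each $v_i$ by at most $\delta$ in sup norm changes $\Loss$ and $\Reg$ by at most $2N\delta$.}
\end{equation}

A number $\beta\ge1$ is \emph{attainable} if for every $\varepsilon>0$ some mechanism satisfying (A2) and (A3) has
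\begin{equation}\label{eq:att}
\Loss(v,\sigma)\le\beta\,\Reg(v,\sigma)+\varepsilon\qquad\forall\,v\in\mV^N,\ \forall\,\sigma .
\end{equation}
The \emph{loss factor} $\kappa$ is the infimum of the attainable numbers.

\subsection{Necessary and sufficient condition}

Let $\mD$ be a finitely supported distribution on $\mV^N$. Let $\theta\sim\mD$ and $\bar\theta_i=\E\,\theta_i$. Let $b_1,\dots,b_N$ be independent, with $b_i$ distributed as $\theta_i$. Define
\[
C(\mD)=\E\max_{x\in X}\sum_i\theta_i(x_i),\qquad
I_\beta(\mD)=\E\max_{x\in X}\sum_i\big[\beta\,b_i(x_i)-(\beta-1)\bar\theta_i(x_i)\big].
\]
The function in brackets is $\bar\theta_i+\beta(b_i-\bar\theta_i)$. It need not be concave or monotone.

\begin{theorem}[Characterization]\label{th:char}
A number $\beta\ge1$ is attainable if and only if
\begin{equation}\label{eq:dec}
I_\beta(\mD)\ge C(\mD)\quad\text{for every finitely supported $\mD$ on $\mV^N$.}
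\end{equation}
\end{theorem}

Sufficiency is Theorem~\ref{th:mech}. Necessity follows from the next lemma.

\begin{lemma}[Necessity]\label{lem:nec}
For every mechanism satisfying (A2) and (A3), every $\mD$ and every $\beta\ge1$, there are a profile $v$ in the support of $\mD$ and a profile $\sigma$ of independent mixed strategies such that
\[
\Loss(v,\sigma)-\beta\,\Reg(v,\sigma)\ \ge\ C(\mD)-I_\beta(\mD).
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:nec}. \end{proof}

The right-hand side does not depend on the mechanism, and neither individual rationality nor budget balance is assumed. Since $\sigma$ is a product, $\kappa$ is unchanged if \eqref{eq:att} is required only for independent mixed strategies. By \eqref{eq:stab} and density, it is also unchanged if valuations are required to be smooth, strictly increasing and strictly concave, as in \cite{SA}. Finally, $I_\beta(\mD)$ is continuous in $\beta$, so $\kappa$, which is finite by Theorem~\ref{th:value}, is itself attainable.

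\section{The loss factor of a network}\label{sec:value}

\subsection{Circuits}

A nonempty set $J$ of columns of a matrix $A$ is a \emph{circuit} if, for some set $R$ of rows, the kernel of the submatrix $A_{R,J}$ is spanned by one vector with no zero entry. We allow $R=\emptyset$, so single columns are circuits. If $|J|\ge2$, then $A_{R,J}$ has no zero column.

A network is \emph{aligned} if $\alpha_i^l=A_{lk}\,\omega_i$ for all $i\in\mG_k$, where $\omega_i>0$ and $A$ is a nonnegative $L\times K$ matrix, called the routing matrix. All unicast networks and all single links are aligned.

\subsection{Results}

\begin{theorem}[Value of the loss factor]\label{th:value}
Under (A1)--(A3) the following hold.
\begin{enumerate}
\item[(a)] On a single link with $K\ge2$ groups, $\kappa=G_1+G_2$.
\item[(b)] On an aligned network in which every link is used by at least two groups,
\[
\max_{c^1,\dots,c^L>0}\kappa=\max\Big\{\sum_{k\in J}G_k:\ J\text{ is a circuit of }A\Big\}.
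\]
\item[(c)] On every network, $\kappa\le G_1+\dots+G_{\min\{K,L+1\}}\le N$. For any group sizes and any $L\le K-1$, some network attains the first bound.
\item[(d)] For every $N$ divisible by $4$ there is a two-level tree with $N$ agents on which $\kappa=2$ under unicast, and $\kappa=N$ under multicast with groups of size two. Routes and capacities are the same in both cases.
\end{enumerate}
\end{theorem}

The proof bounds $\kappa$ from above by splitting any reallocation into pieces that involve few agents. It bounds $\kappa$ from below by finding an efficient reallocation that cannot be split.

We say that $X$ has the \emph{exchange property of order $r$} if the following holds for all $x,y\in X$. There are finitely many vectors $a^j\in[0,1]^N$, each with at most $r$ nonzero entries and with sum $(1,\dots,1)$, such that for every set $T$ of indices the point $z^T$ defined by
\begin{equation}\label{eq:zT}
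z_i^T=y_i+\Big(\sum_{j\in T}a_i^j\Big)(x_i-y_i)
\end{equation}
lies in $X$.

\begin{lemma}[Decoupling]\label{lem:dec}
If $X$ has the exchange property of order $r$, then \eqref{eq:dec} holds for all $\beta\ge r$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:dec}. \end{proof}

The difficulty in this lemma is that amplified valuations are not concave, so partial moves such as \eqref{eq:zT} can be very costly for them. We avoid this by decoupling one agent at a time and freezing her rate as soon as her valuation has been amplified.

\begin{lemma}[Exchange]\label{lem:exch}
Every network has the exchange property of order $G_1+\dots+G_{\min\{K,L+1\}}$. An aligned network has the exchange property of order $\max_J\sum_{k\in J}G_k$, where $J$ ranges over the circuits of $A$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:exch}. \end{proof}

Call a set $U$ of agents \emph{tied} if there is a profile $v\in\mV^N$ with two properties. First, $v_i$ is linear with positive slope for $i\in U$. Second, as $x$ ranges over the solutions of (CP), the vectors $(x_i)_{i\in U}$ form a segment $\{y+td:0\le t\le1\}$ with $d_i\ne0$ for all $i\in U$. Scaling $v$ does not change the solutions, so the bound on slopes can be ignored when checking this.

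\begin{lemma}[Ties]\label{lem:tie}
If $U$ is tied, then \eqref{eq:dec} fails for $1\le\beta<|U|$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:tie}. \end{proof}

\begin{proof}[Proof of Theorem~\ref{th:value}]
Theorem~\ref{th:char} with Lemmas~\ref{lem:dec} and~\ref{lem:exch} gives the upper bounds in (a)--(c). With Lemma~\ref{lem:tie} it gives $\kappa\ge|U|$ for every tied set $U$.

(b) Two groups that share a link form a circuit, so the maximum on the right is attained by a circuit $J$ with $|J|\ge2$. Let $R$ be its set of rows, after discarding rows that vanish on $J$, and let $g$ span the kernel of $A_{R,J}$. Fix any $\tau>0$. Set $c^l=\tau\sum_{k\in J}A_{lk}$ for $l\in R$, and take $c^l$ strictly larger than this expression for $l\notin R$. For $k\in J$ let $\pi_k=\sum_{l\in R}A_{lk}>0$, and give each $i\in\mG_k$ the valuation $v_i(z)=\pi_k\omega_iz/G_k$. All other valuations are zero. With $m_k=\max_{i\in\mG_k}\omega_ix_i$, every $x\in X$ satisfies
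\[
\sum_iv_i(x_i)\le\sum_{k\in J}\pi_km_k\le\sum_{l\in R}c^l .
\]
Equality holds throughout if and only if, for some real $t$, we have $\omega_ix_i=\tau+tg_k$ for all $k\in J$ and $i\in\mG_k$. When the other agents get zero, these points are feasible for all small $|t|$. Hence $\bigcup_{k\in J}\mG_k$ is tied.

(a) Here $A$ is a row of ones and its circuits are the singletons and the pairs. Apply the construction above to $J=\{1,2\}$ with $\tau=c^1/2$.

(c) Take an aligned network with a $0$--$1$ routing matrix. Group $1$ uses all links, group $l+1$ uses only link $l$ for $l=1,\dots,L$, and any further group uses link $1$. Then $\{1,\dots,L+1\}$ is a circuit and (b) applies.

(d) Let $K=N/2$, which is even. The tree has a root link of capacity $K/2$ and leaf links $1,\dots,K$ of capacity $1$. Group $k$ has one agent behind leaf $k$ and one behind leaf $k+1$ (mod $K$). Every agent uses the root link and her own leaf, with coefficients $1$.

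Under multicast, take $v_i(z)=z$ for all $i$. The leaves give $\sum_ix_i\le K$, with equality only if every leaf is full. The root gives $\sum_ix_i\le2\sum_k\max_{i\in\mG_k}x_i\le K$, with equality only if the two members of each group have the same rate. So the optimal allocations are exactly those that give rate $t$ to the odd groups and $1-t$ to the even groups, for $t\in[0,1]$. Thus $\mN$ is tied, and $\kappa=N$ by (c).

Under unicast, each column of $A$ is the sum of the unit vectors of the root and of one leaf. After deleting any rows, the distinct nonzero columns are linearly independent. Circuits therefore have at most two elements, and $\kappa\le2$. The two agents behind one leaf are tied, as is seen by giving them $v_i(z)=z$ and everyone else zero. Hence $\kappa=2$.
\end{proof}

\section{A mechanism with the optimal loss factor}\label{sec:mech}

Fix $\beta\ge1$ satisfying \eqref{eq:dec} and an accuracy $\delta>0$. Agent indices $i\pm1$ are taken modulo $N$.

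\subsection{Mechanism}

The set $\mV$ is compact in sup norm. Let $\Theta\subset\mV$ be a finite $\delta$-net. Let $\mP\subset\mathbb{R}^{N|\Theta|}$ be the set of tuples $p=(p_1,\dots,p_N)$ of distributions on $\Theta$, with the Euclidean norm. Let $\mP_n$ be the finite subset whose entries are multiples of $1/n$. We identify a profile $\theta\in\Theta^N$ with its tuple of point masses in $\mP$. \emph{Whenever distributions are written in place of arguments that range over $\Theta$, the function is averaged over independent draws, one for each such argument.}

\smallskip\noindent\textbf{Message space.}
Agent $i$ announces a report $b_i\in\Theta$, a second report $e_i\in\Theta$ and a forecast $f^i\in\mP_n$. Agent $1$ also announces a reference $p\in\mP_n$.

\smallskip\noindent\textbf{Allocation function.}
Let $\bar p_i$ be the mean valuation under $p_i$. The allocation is a fixed selection
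\begin{equation}\label{eq:alloc}
x^p(b)\in\arg\max_{x\in X}\sum_i\big[\beta\,b_i(x_i)-(\beta-1)\bar p_i(x_i)\big].
\end{equation}

\smallskip\noindent\textbf{Tax function.}
For $p\in\mP$, let $\mD^p$ maximize $C(\mD)$ among the distributions on $\Theta^N$ with marginals $p$. Linear programming duality gives functions $\psi_i^p:\Theta\to\mathbb{R}$ with
\begin{equation}\label{eq:dual}
\sum_i\psi_i^p(\theta_i)\ge\OPT(\theta)\quad\forall\,\theta\in\Theta^N,\qquad\sum_i\psi_i^p(p_i)=C(\mD^p).
\end{equation}
The dual polyhedron does not depend on $p$, and the dual optimal set is one of its finitely many faces. We fix one point in each nonempty face, so that $\psi^p$ takes finitely many values as $p$ ranges over all of $\mP$.

From now on we suppress the dependence on $p$. For $w\in\Theta$ and $q\in\Theta^N$ put
\[
H_i(w,q)=\beta\,q_i\big(x_i^p(q)\big)-(\beta-1)\,w\big(x_i^p(q)\big)-\psi_i^p(w).
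\]
By \eqref{eq:alloc}, \eqref{eq:dual} and \eqref{eq:dec},
\begin{equation}\label{eq:Hpos}
\sum_iH_i(p_i,p)=I_\beta(\mD^p)-C(\mD^p)\ge0 .
\end{equation}
Given the messages and two agents $j\ne i$, let $q^{ji}(w)$ be the tuple with $e_j$ in position $j$ and $w$ in position $i$. Each remaining position $k$ holds $b_k$ if $k<i$, and $p_k$ if $k>i$. For $w,w'\in\Theta$ and $f\in\mP$ define
\begin{align*}
h_i(w,w')&=H_i\big(w,(w',p_{-i})\big),&
D_i(w,w')&=H_i\big(w,(w',b_{-i})\big)-h_i(w,w'),\\
g_i(w)&=h_i(p_i,w)+\sum_{j\ne i}H_j\big(b_j,q^{ji}(w)\big),&
\ell_i(f)&=g_i(f_i)+h_{i+1}(f_{i+1},b_{i+1}).
\end{align*}
None of the four functions $h_i,D_i,g_i,\ell_i$ depends on $b_i$, on $e_i$ or on the announced forecasts. The function $\ell_i$ is linear. Since $H_i$ is bounded uniformly over $\mP$, the $\ell_i$ have a common Lipschitz constant $\Lambda>0$ that depends neither on the messages nor on $n$. The tax is
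\begin{equation}\label{eq:tax}
t_i=b_i\big(x_i^p(b)\big)+\frac{T_i}{\beta}+M_2\Big[\ell_i(f^i)+M_1\|f^i-f^{i+1}\|^2\Big]+\mathbf 1_{\{i=1\}}M_3\|p-f^2\|,
\end{equation}
where $T_i=D_i(b_i,e_i)-g_i(b_i)$. The constants are chosen in the order
\begin{equation}\label{eq:const}
M_1\ge\frac{N^3\Lambda^2}{\delta},\qquad n\ge\frac{2N^2M_1}{\delta},\qquad M_2\ge\frac n\delta,\qquad M_3\ge\frac{N\Lambda\Omega}{\delta}.
\end{equation}
Here $\Omega\ge1$ bounds, for all $v_1\in\mV$, the difference between any two values of agent $1$'s utility when the last term of \eqref{eq:tax} is omitted.

\smallskip\noindent\textbf{Discussion.}
The first tax term charges an agent her reported value. As far as this term is concerned, a truthful report leaves her with zero surplus whatever allocation results. Inequality \eqref{eq:Hpos} would then give \eqref{eq:att} on average, provided that the reports were independent draws from $p$ and the true valuations were drawn separately with marginals $p$. The other terms remove these provisos. The term $T_i$ converts dependence among the reports into an error that is linear in the true profile. The forecast term lets some agent profit from this error. The two distance terms tie the forecasts to each other and to the reference.

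\subsection{Results}

\begin{theorem}[Sufficiency]\label{th:mech}
Let $\beta\ge1$ satisfy \eqref{eq:dec} and let $\varepsilon>0$. The mechanism above is finite, deterministic and feasible at every message profile. For $\delta$ small enough it satisfies \eqref{eq:att}.
\end{theorem}

Suppose first that the true profile is $\theta\in\Theta^N$. We use three kinds of deviation.
\begin{enumerate}
\item Agent $i$ replaces $(b_i,e_i)$ by $(\theta_i,b_i)$.
\item For each $j$, agent $i$ draws $w$ from $f^i_j$ and moves mass $1/n$ in $f_j^i$ from $w$ to $\theta_j$.
\item Agent $1$ replaces $p$ by $f^1$.
\end{enumerate}
For fixed $\theta$, each is a possibly randomized function of the deviator's own message. They serve only to bound regret from below, so no agent needs to know $\theta$. Let $\gamma_i^{(1)}(s)$, $\gamma_i^{(2)}(s)$ and $\gamma^{(3)}(s)$ be their expected gains at profile $s$. Let $\Delta T_i$ be the change in $T_i$ under agent $i$'s first deviation.

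\begin{lemma}[Linearization]\label{lem:lin}
At every message profile,
\[
\sum_i\big[H_i(\theta_i,b)-H_i(p_i,p)\big]=\sum_i\Delta T_i+\sum_i\big[\ell_i(\theta)-\ell_i(p)\big].
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:lin}. \end{proof}

\begin{lemma}[Deviations cover the loss]\label{lem:cover}
At every message profile, with $x=x^p(b)$,
\[
\OPT(\theta)-\sum_i\theta_i(x_i)\ \le\ \beta\sum_i\gamma_i^{(1)}+\frac n{M_2}\sum_i\gamma_i^{(2)}+\frac{N\Lambda}{M_3}\gamma^{(3)}+3\delta .
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:cover}. \end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mech}]
Only \eqref{eq:att} needs proof. Take expectations under $\sigma$ in Lemma~\ref{lem:cover}. The expected gain of each deviation is at most the swap regret of the deviator, so \eqref{eq:const} gives
\[
\Loss(\theta,\sigma)\le(\beta+2\delta)\Reg(\theta,\sigma)+3\delta .
\]
If $\Reg(\theta,\sigma)\ge N\bar x$, then $\Loss\le N\bar x\le\beta\,\Reg$ trivially. In all cases, therefore,
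\[
\Loss(\theta,\sigma)\le\beta\,\Reg(\theta,\sigma)+(2N\bar x+3)\delta .
\]
For general $v\in\mV^N$, pick $\theta\in\Theta^N$ within $\delta$ of $v$ in each coordinate. By \eqref{eq:stab} the error grows by at most $2N(1+\beta)\delta$.
\end{proof}

This completes the proof of Theorem~\ref{th:char}. It also gives a learning guarantee. In any finite game, each agent has learning rules that use only her own payoff function and drive her swap regret to zero almost surely \cite{HMC,BM}. If all agents use such rules, every round is feasible, and almost surely the average welfare loss has limit superior at most $\varepsilon$.

\section{A mechanism with approximate budget balance}\label{sec:bb}

As in \cite{SA}, budget balance at equilibrium is added by means of one more signal per agent.

\subsection{Mechanism}

Let $B$ bound the absolute values of the taxes \eqref{eq:tax}. In addition to her previous message, agent $i$ announces a rebate $\rho_{i+1}\in\delta\mathbb{Z}\cap[-B-\delta,B+\delta]$ for agent $i+1$. The allocation is unchanged. The new tax is
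\[
\tilde t_i=t_i-\rho_i+\zeta\,(\rho_{i+1}-t_{i+1})^2,\qquad\zeta=\frac{\delta}{(2B+\delta)^2}.
\]

\subsection{Results}

\begin{theorem}[Individual rationality and budget balance]\label{th:bb}
Let $\beta=\kappa$ and $\varepsilon>0$. For $\delta$ small enough, the modified mechanism satisfies \eqref{eq:att}. For every $v\in\mV^N$ it has a mixed NE, and at every correlated equilibrium
\[
\Loss\le\varepsilon,\qquad\sum_i|\E\,\tilde t_i|\le\varepsilon,\qquad\E\,u_i\ge-\varepsilon\quad\forall\,i .
\]
\end{theorem}

\begin{proof}
Every deviation of the old game is available in the new one, with the announced rebate left unchanged. Agent $i$ does not control $\rho_i$, and her quadratic term lies in $[0,\delta]$. So the total regret of the old messages in the old game is at most the total regret in the new game plus $N\delta$. Theorem~\ref{th:mech} now gives \eqref{eq:att}, and hence the bound on the loss at equilibrium. A mixed NE exists because the game is finite.

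Consider a correlated equilibrium and a message $s_i$ of positive probability. The rebate $\rho_{i+1}$ enters agent $i$'s utility only through the quadratic term. It must therefore be a grid point nearest to $\E[t_{i+1}\mid s_i]\in[-B,B]$. Thus $|\E(t_{i+1}-\rho_{i+1})|\le\delta/2$ for every $i$, and $|\E\,\tilde t_i|\le3\delta/2$. The remaining claims follow because $v_i\ge0$.
\end{proof}

\section{Discussion and Future work}\label{sec:disc}

We have characterized the least welfare loss per unit of swap regret that an always-feasible mechanism can guarantee, and computed it for the networks of Theorem~\ref{th:value}. The hard capacity constraint is responsible for these values. If capacities need only hold on average at equilibrium, a factor of one suffices on every network with at least three agents.

\begin{lemma}[Average feasibility]\label{lem:avg}
Let $N\ge3$ and $\varepsilon>0$. There is a finite mechanism with allocations in $[0,\bar x]^N$, not necessarily in $X$, that satisfies \eqref{eq:att} with $\beta=1$. At each of its correlated equilibria the mean allocation is within $\ell_1$-distance $\varepsilon$ of $X$.
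\end{lemma}
\begin{proof} See Appendix~\ref{app:avg}. \end{proof}

The loss factor measures sensitivity near the optimum, and the losses constructed in Lemma~\ref{lem:tie} are small in absolute terms. Large losses with small regret also occur. Take one link of capacity $1$ with unit coefficients and $K$ groups of size $G$. As in \cite[Example~2]{ADSY}, let one uniformly random group have $v_i(z)=z$ and all other agents have zero valuation. Then $C=G$, while $I_1$ is the expected maximum of $K$ binomial variables $S_k$ with parameters $(G,1/K)$. Hence $I_1\le\ln(K\,\E\exp S_1)\le\ln K+2G/K$. By Lemma~\ref{lem:nec}, every mechanism satisfying (A2) and (A3) then has a valuation profile and mixed strategies at which welfare and total regret together are at most a fraction $2/K+(\ln K)/G$ of the optimum.

Three questions remain open. The first is whether $\kappa$ can be approached with messages that consist only of demands and prices, as in \cite{SA}, and with moderate taxes. Our messages are histograms over a net of valuations, and standard regret bounds grow with the number of messages and the range of the taxes, so we claim no useful speed of learning. The second is the best factor when swap regret is replaced by external regret. Our lower bounds hold for that notion too, but our upper bounds for correlated play use swap regret. The third is a closed form for general networks with given capacities, where $\kappa$ is determined by Theorem~\ref{th:char} and lies between the size of the largest tied set and the least order of exchange.

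\appendices

\section{Proof of Lemma~\ref{lem:nec}}\label{app:nec}

\begin{proof}
Consider the Bayesian game in which the mechanism is played by agents with independent private valuations $b_i$, distributed as the marginals of $\mD$. Treat each of the finitely many types as a player. A game with finitely many players, compact metric strategy spaces and continuous payoffs has a mixed equilibrium \cite{Glick}. So (A3) gives a Bayesian equilibrium. Let $\sigma$ be the resulting law of the messages, which is a product distribution.

Let $U_i(w)$ be the best expected utility that agent $i$ with valuation $w$ can obtain against $\sigma_{-i}$. Generate $b$, the messages, the allocation $x$ and the taxes $t$ from the equilibrium. Every type best responds, so
\[
\E\,U_i(b_i)=\E[b_i(x_i)-t_i].
\]
Now draw a true profile $\theta\sim\mD$ independently of all this, and keep the play $\sigma$. Since $\sigma$ is a product, the swap regret of agent $i$ equals $U_i(\theta_i)-\E_\sigma[\theta_i(x_i)-t_i]$. As $\theta_i$ and $b_i$ have the same law, the average of this quantity over $\theta$ is
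\[
\E[b_i(x_i)-t_i]-\E[\bar\theta_i(x_i)-t_i]=\E[b_i(x_i)-\bar\theta_i(x_i)].
\]
The average welfare is $\E\sum_i\bar\theta_i(x_i)$. Since $x\in X$ by (A2),
\[
\E_\theta\big[\Loss(\theta,\sigma)-\beta\,\Reg(\theta,\sigma)\big]
=C(\mD)-\E\sum_i\big[\beta b_i(x_i)-(\beta-1)\bar\theta_i(x_i)\big]\ge C(\mD)-I_\beta(\mD).
\]
Some profile in the support of $\mD$ achieves at least this average.
\end{proof}

\section{Proof of Lemma~\ref{lem:dec}}\label{app:dec}

\begin{proof}
Fix $\mD$ and $\beta\ge r$, and write $\varphi_i=\beta b_i-(\beta-1)\bar\theta_i$. For $U\subseteq\mN$, a \emph{$U$-slice} is a nonempty set $Y$ obtained from $X$ by fixing the coordinates outside $U$. Put
\[
I(U,Y)=\E\max_{z\in Y}\sum_{i\in U}\varphi_i(z_i),\qquad C(U,Y)=\E\max_{z\in Y}\sum_{i\in U}\theta_i(z_i).
\]
We prove $I(U,Y)\ge C(U,Y)$ for all slices by induction on $|U|$. The case $U=\emptyset$ is trivial, and $U=\mN$ is the lemma.

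Let $U\ne\emptyset$. For each profile in the support of $\mD$, fix a maximizer of $\sum_{i\in U}\theta_i(z_i)$ over $Y$. Let $\theta,\theta'$ be independent with law $\mD$, and let $x,y$ be their respective maximizers. Write $V'(z)=\sum_{i\in U}\theta_i'(z_i)$. The pairs $(\theta,x)$ and $(\theta',y)$ have the same law, and $\theta'$ is independent of $x$. Hence $\E V'(y)=C(U,Y)$ and
\begin{equation}\label{eq:Gamma}
\Gamma:=\sum_{i\in U}\E\big[\theta_i(x_i)-\bar\theta_i(x_i)\big]=\E\big[V'(y)-V'(x)\big]\ge0 .
\end{equation}

\textbf{Step 1: the cost of imposing one rate.}
Apply the exchange property to $x,y$. Since $x$ and $y$ agree outside $U$, all the points $z^T$ lie in $Y$. Let
\[
\lambda_j=\sum_{i\in U}a_i^j\big[\theta_i'(y_i)-\theta_i'(x_i)\big],\qquad\text{so that}\qquad\sum_j\lambda_j=V'(y)-V'(x).
\]
By concavity of each $\theta_i'$,
\[
V'(y)-V'(z^T)\le\sum_{j\in T}\lambda_j\qquad\forall\,T .
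\]
Taking $T=\{j\}$ and using the optimality of $y$ shows that $\lambda_j\ge0$. For $i\in U$ let $z^{(i)}=z^T$ with $T=\{j:a_i^j>0\}$. Then $z_i^{(i)}=x_i$. Each index $j$ lies in at most $r$ of these sets, so
\begin{equation}\label{eq:step1}
\sum_{i\in U}\E\big[V'(y)-V'(z^{(i)})\big]\le r\,\E\sum_j\lambda_j=r\,\Gamma .
\end{equation}

\textbf{Step 2: decoupling one agent.}
Fix $i\in U$. To compute $I(U,Y)$ we may take $b_i=\theta_i$, with the other $b_k$ independent of each other and of $(\theta,\theta')$. Condition on $\theta$ and restrict the maximum to the $(U\setminus\{i\})$-slice $Y_i=\{z\in Y:z_i=x_i\}$, which contains $z^{(i)}$. The induction hypothesis gives
\begin{align*}
I(U,Y)&\ge\E\big[\varphi_i(x_i)+I(U\setminus\{i\},Y_i)\big]
\ge\E\big[\varphi_i(x_i)+C(U\setminus\{i\},Y_i)\big]\\
&\ge\E\big[\varphi_i(x_i)+V'(z^{(i)})-\theta_i'(x_i)\big]
=\beta\,\E\big[\theta_i(x_i)-\bar\theta_i(x_i)\big]+\E\,V'(z^{(i)}).
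\end{align*}
The third inequality holds because, given $\theta$, the profile $\theta'$ has law $\mD$. The equality uses $\E\,\theta_i'(x_i)=\E\,\bar\theta_i(x_i)$. Summing over $i\in U$ and using \eqref{eq:Gamma} and \eqref{eq:step1},
\[
|U|\,I(U,Y)\ge|U|\,C(U,Y)+(\beta-r)\Gamma\ge|U|\,C(U,Y).\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:exch}}\label{app:exch}

\begin{proof}
A nonzero vector of a subspace of $\mathbb{R}^m$ is \emph{elementary} if its support is inclusion-minimal among the nonzero vectors of the subspace. Any vector of the subspace whose support lies within that of an elementary vector is a multiple of it. We use the following theorem \cite{Rock}: every nonzero vector $u$ of the subspace is a finite sum of elementary vectors, each of which is, in every coordinate, either zero or of the same sign as $u$.

Given $x,y\in X$, let $F$ be the $L\times K$ matrix with $F_{lk}=m_k^l(x)-m_k^l(y)$. Apply the theorem to $(\mathbf 1,F\mathbf 1)$ in the subspace $\{(a,Fa):a\in\mathbb{R}^K\}$. We obtain elementary vectors $(a^j,Fa^j)$ with $a^j\ge0$ and $\sum_ja^j=\mathbf 1$, such that
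\[
\sum_{j\in T}(Fa^j)_l\le\max\{0,(F\mathbf 1)_l\}\qquad\forall\,T,\ \forall\,l .
\]
Extend $a^j$ to agents by giving every member of $\mG_k$ the weight $a_k^j$. The point $z^T$ is nonnegative, and convexity of $m_k^l$ gives
\[
\sum_km_k^l(z^T)\le\sum_km_k^l(y)+\sum_{j\in T}(Fa^j)_l\le\max\Big\{\sum_km_k^l(y),\sum_km_k^l(x)\Big\}\le c^l .
\]
So $z^T\in X$, and it remains to bound the supports.

Let $J$ be the set of groups with $a_k^j>0$, and let $R=\{l:(Fa^j)_l=0\}$. Since $(a^j,Fa^j)$ is elementary, the restriction of $a^j$ to $J$ spans the kernel of $F_{R,J}$. Hence $J$ is a circuit of $F$ and $|J|\le L+1$. This proves the first claim.

In an aligned network, $F_{lk}=A_{lk}\mu_k$ with $\mu_k=\max_{i\in\mG_k}\omega_ix_i-\max_{i\in\mG_k}\omega_iy_i$. If $|J|\ge2$, then $F_{R,J}$ has no zero column, so $\mu_k\ne0$ on $J$ and $J$ is a circuit of $A$. If $|J|=1$, it is a circuit of $A$ by definition.
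\end{proof}

\section{Proof of Lemma~\ref{lem:tie}}\label{app:tie}

\begin{proof}
Let $v,y,d$ be as in the definition of a tied set, with $v$ scaled to be $\frac12$-Lipschitz. Write $n=|U|$. For $\eta\in\mathbb{R}^U$ and $\tau>0$ let
\[
\Phi_\tau(\eta)=\max_{x\in X}\Big[\sum_iv_i(x_i)+\tau\sum_{i\in U}\eta_i\frac{x_i}{d_i}\Big].
\]
For fixed $\eta$, as $\tau\downarrow0$,
\begin{equation}\label{eq:expand}
\Phi_\tau(\eta)=\OPT(v)+\tau\Big[\sum_{i\in U}\eta_i\frac{y_i}{d_i}+\Big(\sum_{i\in U}\eta_i\Big)^{+}\Big]+o(\tau).
\end{equation}
Indeed, the bracket in \eqref{eq:expand} is the maximum of $\sum_{i\in U}\eta_ix_i/d_i$ over the solutions of (CP), which gives the lower bound. If $x^\tau$ attains $\Phi_\tau(\eta)$, then $\Phi_\tau(\eta)\le\OPT(v)+\tau\sum_{i\in U}\eta_ix_i^\tau/d_i$. Every limit point of $x^\tau$ solves (CP), which gives the upper bound.

Let $B$ be a Bernoulli variable with mean $q$. Define $\mD$ by $\theta_i=v_i$ for $i\notin U$ and
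\[
\theta_i(z)=v_i(z)+\tau\Big(B-\frac\beta n\Big)\frac z{d_i},\qquad i\in U .
\]
These valuations lie in $\mV$ for small $\tau$. Let $B_i$, $i\in U$, be independent copies of $B$, with sum $S$. Then $C(\mD)=\E\,\Phi_\tau(\eta)$ and $I_\beta(\mD)=\E\,\Phi_\tau(\eta')$, where
\[
\eta_i=B-\frac\beta n,\qquad\eta_i'=\beta B_i-(\beta-1)q-\frac\beta n .
\]
We have $\E\,\eta_i=\E\,\eta_i'$ and $\E(\sum_i\eta_i)^+=q(n-\beta)$. Also $\sum_i\eta_i'\le\beta(S-1)$, so
\[
\E\Big(\sum_i\eta_i'\Big)^+\le\beta\,\E\binom S2\le\frac{\beta n^2q^2}2 .
\]
Fix $q\in(0,1)$ with $q<2(n-\beta)/(\beta n^2)$. The vectors $\eta,\eta'$ take finitely many values, so \eqref{eq:expand} yields
\[
C(\mD)-I_\beta(\mD)\ge\tau\Big[q(n-\beta)-\frac{\beta n^2q^2}2\Big]+o(\tau),
\]
which is positive for small $\tau$.
\end{proof}

\section{Proof of Lemma~\ref{lem:lin}}\label{app:lin}

\begin{proof}
Fix $j$. As $i$ runs in increasing order over the agents other than $j$, passing from $q^{ji}(p_i)$ to $q^{ji}(b_i)$ replaces the entries of $p_{-j}$ by those of $b_{-j}$ one at a time. Therefore
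\[
\sum_{i\ne j}\big[H_j(b_j,q^{ji}(b_i))-H_j(b_j,q^{ji}(p_i))\big]=D_j(b_j,e_j).
\]
Summing over $j$ and using the definition of $g_i$,
\begin{equation}\label{eq:tele}
\sum_i\big[g_i(b_i)-g_i(p_i)\big]=\sum_i\big[D_i(b_i,e_i)+h_i(p_i,b_i)-h_i(p_i,p_i)\big].
\end{equation}
The functions $D_i$ and $g_i$ do not depend on $(b_i,e_i)$, so
\[
\Delta T_i=D_i(\theta_i,b_i)-D_i(b_i,e_i)-g_i(\theta_i)+g_i(b_i).
\]
Moreover,
\[
\sum_i\big[\ell_i(\theta)-\ell_i(p)\big]=\sum_i\big[g_i(\theta_i)-g_i(p_i)+h_i(\theta_i,b_i)-h_i(p_i,b_i)\big].
\]
Add $\sum_i\Delta T_i$ to this and substitute \eqref{eq:tele}. The result is
\[
\sum_i\big[D_i(\theta_i,b_i)+h_i(\theta_i,b_i)-h_i(p_i,p_i)\big]=\sum_i\big[H_i(\theta_i,b)-H_i(p_i,p)\big].\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

\begin{proof}
\textbf{Reports.} The first deviation does not affect the last two terms of the deviator's tax \eqref{eq:tax}. After it, the first tax term cancels her valuation. Hence $\gamma_i^{(1)}=b_i(x_i)-\theta_i(x_i)-\Delta T_i/\beta$. By Lemma~\ref{lem:lin}, \eqref{eq:dual} and \eqref{eq:Hpos},
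\begin{align}
\sum_i\theta_i(x_i)+\beta\sum_i\gamma_i^{(1)}&=\sum_i\big[H_i(\theta_i,b)+\psi_i^p(\theta_i)-\Delta T_i\big]\notag\\
&\ge\OPT(\theta)+\sum_i\big[\ell_i(\theta)-\ell_i(p)\big].\label{eq:c1}
\end{align}

\textbf{Forecasts.} The second deviation affects the deviator only through the third term of \eqref{eq:tax}. It keeps $f^i$ in $\mP_n$. Its increment has mean $(\theta-f^i)/n$ and squared norm at most $2N/n^2$. Let $Q=\sum_i\|f^i-f^{i+1}\|^2$. Summation around the cycle gives
\[
\sum_i\langle\theta-f^i,\,f^i-f^{i+1}\rangle=-Q/2 .
\]
Expanding the squares and using the linearity of $\ell_i$,
\begin{equation}\label{eq:c2}
\frac n{M_2}\sum_i\gamma_i^{(2)}\ge\sum_i\big[\ell_i(f^i)-\ell_i(\theta)\big]+M_1Q-\frac{2N^2M_1}n .
\end{equation}

\textbf{Reference.} Since $\|f^1-f^2\|\le\sqrt Q$, the definition of $\Omega$ gives
\begin{equation}\label{eq:c3}
\frac{N\Lambda}{M_3}\gamma^{(3)}\ge N\Lambda\big(\|p-f^2\|-\sqrt Q\big)-\frac{N\Lambda\Omega}{M_3}.
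\end{equation}
The triangle and Cauchy--Schwarz inequalities give $\|f^i-f^2\|\le\sqrt{NQ}$. Hence
\begin{equation}\label{eq:c4}
\sum_i\big[\ell_i(f^i)-\ell_i(p)\big]\ge-N\Lambda\big(\|p-f^2\|+\sqrt{NQ}\big).
\end{equation}

Add \eqref{eq:c1}--\eqref{eq:c3} and apply \eqref{eq:c4} and \eqref{eq:const}. The sum of the three left-hand sides is at least
\[
\OPT(\theta)+M_1Q-2N^{3/2}\Lambda\sqrt Q-2\delta\ \ge\ \OPT(\theta)-\frac{N^3\Lambda^2}{M_1}-2\delta\ \ge\ \OPT(\theta)-3\delta.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:avg}}\label{app:avg}

\begin{proof}
Fix constants $\delta,P,M>0$. Agent $i$ chooses her own rate $y_i\in\delta\mathbb{Z}\cap[0,\bar x]$ and pays $\pi_iy_i$. Agent $3$ also chooses a vertex $z$ of $X$ and receives $M\langle\pi,z\rangle$. The price $\pi_i\in\{0,P\}$ is chosen by agent $1$ if $i\ne1$, and by agent $2$ if $i=1$. The agent who chooses $\pi_i$ receives $M\pi_i(y_i-z_i)$.

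Fix $v$ and $\sigma$. Let $x^*$ solve (CP) and let $O=\sum_i(\E y_i-\E z_i)^+$. Consider three kinds of deviation: replace $y_i$ by $x_i^*$ rounded down to the grid; replace $z$ by a random vertex with mean $x^*$; and replace each $\pi_i$ by $P$ if $\E y_i>\E z_i$ and by $0$ otherwise. They give, respectively,
\begin{align*}
\Reg&\ge\Loss-N\delta+\E\langle\pi,y-x^*\rangle,\\
\Reg/M&\ge\E\langle\pi,x^*-z\rangle,\\
\Reg/M&\ge PO-\E\langle\pi,y-z\rangle .
\end{align*}
Their sum is $(1+2/M)\Reg+N\delta\ge\Loss+PO$. Since $\Loss\le N\bar x$, it follows that $\Loss\le\Reg+2N\bar x/M+N\delta$. When $\Reg=0$, the bound $\Loss\ge-N\bar x$ gives $O\le N(\bar x+\delta)/P$. The coordinatewise minimum of $\E y$ and $\E z$ lies in $X$ and is at $\ell_1$-distance $O$ from $\E y$. It remains to take $\delta$ small and $P,M$ large.
\end{proof}

\end{document}
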